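\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs,dsfont,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathds E}
\renewcommand{\P}{\mathds P}
\newcommand{\ind}{\mathds 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\sB}{\mathscr B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eop}{\hfill$\square$}

\title{Binascan: certified cut-point detection in the high-dimensional Cox model under arbitrary collinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

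\begin{document}
\maketitle

\begin{abstract}
We determine, up to a logarithmic factor and for every joint distribution of continuous features, which cut-points can be detected in a high-dimensional Cox model whose risk score has bounded total variation. Our procedure, the \emph{binascan}, solves polynomially many convex quadratic programs. It reports intervals that all contain a true cut-point, with prescribed probability and at every sample size. No compatibility or eigenvalue condition is needed. Whenever some valid method can detect a jump, even with knowledge of the design, the binascan detects jumps larger by a factor of order $\sqrt{\log(np)}$. For Gaussian features with pairwise correlations bounded away from $\pm1$, and a possibly singular covariance, it recovers the exact number of well-separated cut-points of fixed size in every feature and locates them at rate $\log(np)/n$. We also find the minimax detection boundary over these designs. When $p$ is a power of $n$, the smallest squared jump that can be located is of order $(\log n)^2/(n\log\log n)$, and the smallest that can be attributed to its feature is of order $(\log n)^{3/2}/n$. The main tool is a sequential test between two arbitrary convex subsets of an $\ell_1$-ball of risk scores.

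\medskip
\emph{Keywords.} Cox model; Cut-point; Collinearity; Feature binarization; Minimax detection; Survival analysis; Total variation
\end{abstract}

\section{Introduction}

Clinical decisions often depend on whether a biomarker exceeds a threshold. The Ki67 index, for example, is dichotomized near 14\% to separate two subtypes of breast cancer \citep{cheang}. In genomic studies such thresholds are sought among thousands of strongly correlated expression levels. An apparent threshold in one gene may then be due to chance, or to the effects of other genes. Before it is used, one would like a guarantee that it is real.

\paragraph{The cut-point detection problem.}
The classical approach maximizes a log-rank statistic over the thresholds of one feature and corrects for the search \citep{lausen,altman}. It does not adjust for the other features. Limit theory is available for a threshold in one specified covariate \citep{pons,kosorok}, and \citet{lee} treat one threshold variable in high-dimensional linear regression.

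\citet{bussy} posed the problem of finding the number and positions of the cut-points of all features in a high-dimensional Cox model. Their \emph{binacox} fits binarized features with a total-variation penalty; see \citet{petersen} and \citet{safari} for related estimators. They state oracle inequalities for prediction and for the coefficients, under a compatibility condition. These results do not cover the number or the positions of the estimated cut-points, and their simulations show that the number can be overestimated.

\paragraph{General framework.}
A patient has features $X\in\R^p$, a survival time $T$ and a censoring time $C$, with $T$ and $C$ independent given $X$. We observe $X$, $Z=\min(T,C)$ and $\Delta=\ind(T\le C)$. In the model of \citet{cox72}, the conditional hazard of $T$ is
\[
\lambda^\star(t|X)=\lambda_0^\star(t)e^{f^\star(X)},
\]
where the baseline $\lambda_0^\star$ is unknown. We call the law of $(X,C)$ the \emph{design}.

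\paragraph{High-dimensional survival analysis.}
Fast rates for the Cox lasso \citep{huang} and debiased tests \citep{fang,yu} assume that the information matrix is invertible, at least in a restricted sense. Fast rates for sparse additive models rest on similar conditions \citep{meier}, which \citet{guo} verify for Gaussian copulas whose correlation matrix has its smallest eigenvalue bounded below. For linear effects, some such condition is necessary. If $X_3=(X_1+X_2)/\sqrt2$, no amount of data can attribute a linear effect to $X_3$. A jump in $X_3$, however, is not a sum of functions of $X_1$ and of $X_2$. The right condition for cut-points should therefore be of a different kind.

\paragraph{Main contribution.}
We identify this condition and give a procedure that works under it.
\begin{enumerate}
\item For every design, the binascan controls the probability of any false discovery. It finds a cut-point once $nd^2\gtrsim\log(np)$, where $d$ measures how well the jump can be imitated by cut-points placed elsewhere (Theorem~\ref{thm:main}).
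\item For every design, no valid method finds the cut-point when $nd^2$ is small, up to a constant factor in the size of the jump (Theorem~\ref{thm:converse}).
\item The quantity $d$ can be bounded below from the laws of \emph{pairs} of features. For Gaussian pairs this gives the exact minimax order, logarithms included (Theorem~\ref{thm:gauss}).
\end{enumerate}
To our knowledge, these are the first guarantees on the number and positions of the cut-points in this model.

Several ideas come from earlier work. Intervals that each contain a change appear in \citet{frick} and \citet{fryzlewicz}, and \citet{verzelen} study the detection of large changes in the presence of small ones. Testing two convex sets through their closest pair is classical when the sets are convex in the mean parameter \citep{donoho,gjn}. The closest result to ours is that of \citet{armstrong}, who obtain near-optimal inference for any design in a linear model with $\ell_1$-bounded controls. Their statistic is linear in the response and needs no estimate of the nuisance.

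In the Cox model a nuisance estimate enters nonlinearly, and the usual bound on its error is far too large for our purpose. We remove this obstacle in Theorem~\ref{thm:test}. The proof combines a score with recursively updated nuisance \citep{shi}, a weighted nuisance fit \citep{tan}, and a regret bound used for inference \citep{jun}. The new step is a choice of weights for which the nonlinear remainder is dominated by the regret.

\paragraph{Organization of the paper.}
Section~\ref{sec:model} defines the procedure. Section~\ref{sec:theory} gives the results for an arbitrary design, and Section~\ref{sec:corr} evaluates them for correlated features. Section~\ref{sec:concl} discusses their limits. All proofs are in the appendices.

\paragraph{Notation.}
We write $s_{j,\mu}(x)=\ind(x_j>\mu)$. Vectors of $\R^n$ are viewed as functions on $\{1,\dots,n\}$ and multiplied coordinatewise. For a probability $\pi$ on this set, $\pi(g)$ and $\Var_\pi(g)$ are the mean and variance of $g$. The \emph{oscillation} of $g$ is $\sup g-\inf g$. We write $\sd$ for the standard deviation, $\conv$ for the convex hull, and $\psi(x)=e^x-x-1$.

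\section{Model and method}\label{sec:model}

\subsection{Cox model with cut-points}
We observe $n\ge2$ independent copies $(X_i,Z_i,\Delta_i)$ of $(X,Z,\Delta)$. Each of the $p\ge2$ features has a continuous distribution. The risk score is an additive step function,
\begin{equation}\label{eq:model}
f^\star=\sum_{j=1}^p\sum_{k=1}^{K_j^\star}\theta^\star_{j,k}\,s_{j,\mu^\star_{j,k}},
\qquad \norm{f^\star}_{\TV}=\sum_{j,k}|\theta^\star_{j,k}|,
\end{equation}
with cut-points $\mu^\star_{j,1}<\dots<\mu^\star_{j,K_j^\star}$ and nonzero jumps $\theta^\star_{j,k}$. Let $\sB(V)$ be the set of such functions with total variation at most $V$. We assume throughout that $f^\star\in\sB(V)$ for a known $V\ge1$. This bound plays the role of the radius $R$ in \citet{bussy}. The numbers $K_j^\star$ are unrestricted, and all features may be active.

A \emph{procedure} reports a collection of pairs $(j,J)$, where $J$ is an interval. A pair is \emph{correct} if $J$ contains a cut-point of feature $j$. Let $\alpha\in(0,1)$. The procedure is \emph{$\alpha$-valid} for a design if, for every $f^\star\in\sB(V)$ and every baseline, all reported pairs are correct with probability at least $1-\alpha$.

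A \emph{window} for a cut-point $\mu$ of feature $j$ is an open interval $I$, possibly unbounded, that contains $\mu$ and no other cut-point of that feature. The cut-point is \emph{detected in $I$} if some pair $(j,J)$ with $J\subset I$ is reported.

\subsection{Binarization}
Let $X_{(1),j}<\dots<X_{(n),j}$ be the ordered values of feature $j$. For $1\le l<n$, set
\[
\phi_{j,l}=\big(\ind(X_{i,j}>X_{(l),j})\big)_{1\le i\le n},
\]
and let $\cD$ be the family of the $N=2p(n-1)$ vectors $\pm\phi_{j,l}$. Up to an additive constant, which will never matter, $(f^\star(X_i))_i$ is an element of $V\conv\cD$. We denote this element by $f^\star$ too.

A \emph{candidate} consists of a feature $j$, ranks $1\le a\le r<b\le n$, and a level $\delta\in\{\pm V2^{-l}:0\le l\le\lceil\log_2n\rceil\}$. There are at most $2pn^4$ candidates. Given one, let $\cD'$ be $\cD$ without the members $\pm\phi_{j,l}$, $a\le l<b$, and define
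\begin{equation}\label{eq:F}
\begin{split}
F_0&=V\conv\cD',\\
F_1&=\big\{t\phi_{j,r}+g:\ t/\delta\ge1,\ |t|\le V,\ g\in(V-|t|)\conv\cD'\big\}.
\end{split}
\end{equation}
These are compact convex subsets of $V\conv\cD$. The first says that feature $j$ has no cut-point in $[X_{(a),j},X_{(b),j})$. The second says that it has a single jump there, at rank $r$ and at least as large as $\delta$.

\subsection{Estimation procedure}\label{sec:proc}
Let $t_1<\dots<t_D$ be the observed failure times, $i_k$ the patient who fails at $t_k$, and $R_k=\{i:Z_i\ge t_k\}$ the risk set. To test $F_0$ against $F_1$, start from uniform weights $\omega_1$ on $\cD$ and do the following for $k=1,\dots,D$.
\begin{enumerate}
\item \emph{Predict.} Set $f_k=V\sum_{\phi\in\cD}\omega_k(\phi)\phi$. Let $\pi_k$ be the probability on $R_k$ proportional to $e^{f_k}$.
\item \emph{Find the closest pair.} Let $(g_k^0,g_k^1)$ minimize $\Var_{\pi_k}(g^1-g^0)$ over $F_0\times F_1$, with ties broken by a fixed rule. Set
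\[
u_k=g_k^1-g_k^0-\pi_k(g_k^1-g_k^0),\qquad \bar g_k=(g_k^0+g_k^1)/2,\qquad U_k=u_k(i_k).
\]
If $u_k$ vanishes on $R_k$, set $\xi_k=0$ and $\omega_{k+1}=\omega_k$, and skip the next two steps.
\item \emph{Score.} Set
\[
\xi_k=U_k+|U_k|\,\frac{\pi_k\big(u_k(f_k-\bar g_k)\big)}{\pi_k(|u_k|)}.
\]
\item \emph{Update.} Let $\nu_k$ be the probability proportional to $\pi_k|u_k|$. With $\eta=1/(16V^2)$, set
\[
\omega_{k+1}(\phi)\propto\omega_k(\phi)e^{\eta\gamma_k(\phi)},\qquad\text{where }\gamma_k(g)=|U_k|\big(g(i_k)-\nu_k(g)\big).
\]
\end{enumerate}
The test with parameter $A$ rejects $F_0$ when
\[
S=\sum_{k=1}^D\xi_k>z_A=832\,V^4A.
\]

The binascan runs this test on each candidate with $A=\log(8pn^4/\alpha)$. For each rejection it reports the pair $(j,[X_{(a),j},X_{(b),j}))$. It solves at most $2pn^5$ convex quadratic programs with $O(np)$ variables, and its tests depend on the features only through their ranks.

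Point estimates are read from left to right. Set $\hat\mu_{j,0}=-\infty$. Let $\hat\mu_{j,k}$ be the smallest right endpoint among the reported intervals of feature $j$ whose left endpoint is at least $\hat\mu_{j,k-1}$. Let $\widehat K_j$ be the number of points obtained.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Oracle inequality for detection}
Let $\sB_{j,I}(V)$ be the set of functions in $\sB(V)$ that have no cut-point of feature $j$ in $I$. For $\mu\in I$, define
\begin{equation}\label{eq:d}
d_{j,I}(\mu,\theta)=\inf_{g\in\sB_{j,I}(V)}\sd\big(\theta s_{j,\mu}(X)-g(X)\big).
\end{equation}
This is the part of the jump that cannot be explained by the other features, or by feature $j$ outside $I$. It depends on the design only through the law of $X$. It is even in $\theta$, and replacing $g$ by $g/\kappa$ shows that
\begin{equation}\label{eq:scale}
d_{j,I}(\mu,\kappa\theta)\ge\kappa\,d_{j,I}(\mu,\theta)\qquad\text{for }\kappa\ge1.
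\end{equation}
The usual follow-up condition below is needed for detection, but not for validity.

\begin{assumption}\label{ass}
There are $\tau>0$ and $q\in(0,1]$ such that $\P(Z\ge\tau|X)\ge q$ almost surely, $\P(Z\le\tau,\Delta=1)\ge q$, and $f^\star$ has oscillation at most $\log(1/q)$.
\end{assumption}

\begin{theorem}\label{thm:main}
(i) The binascan is $\alpha$-valid for every design.

(ii) Let Assumption~\ref{ass} hold, and fix a nonrandom window for each cut-point. With probability at least $1-\alpha$, all reported pairs are correct, and every cut-point $\mu$ whose feature $j$, jump $\theta$ and window $I$ satisfy
\begin{equation}\label{eq:cond}
n\,d_{j,I}^2(\mu,\theta/4)\ge C_0V^4q^{-3}\log(8pn^4/\alpha)
\end{equation}
is detected in $I$. Here $C_0$ is a universal constant.

(iii) Suppose in addition that all cut-points satisfy \eqref{eq:cond} with windows $(\mu-h,\mu+h)$, and that those of a same feature are at least $2h$ apart. Then, on the same event,
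\[
\widehat K_j=K_j^\star\quad\text{and}\quad|\hat\mu_{j,k}-\mu^\star_{j,k}|\le h\qquad\text{for all }j\text{ and }k.
\]
\end{theorem}

The procedure is given neither the design nor $\tau$, $q$ or the windows. Censoring may depend on all the features. In (ii), each cut-point is judged on its own, so the others may be arbitrarily small or numerous.

\subsection{A converse for every design}

\begin{theorem}\label{thm:converse}
Fix any design, any baseline and any $f^\star\in\sB(V/2)$. Let $\mu$ be a cut-point of feature $j$, with jump $\theta$ and window $I$. Every procedure that is $\alpha$-valid for this design satisfies
\[
\P(\mu\text{ is detected in }I)\le\alpha+\tfrac14\sqrt n\,d_{j,I}(\mu,2\theta).
\]
\end{theorem}

The competing procedure may know the design, $j$, $\mu$ and $I$, and its running time is unrestricted. If it succeeds with probability $\alpha+1/4$, then $nd^2_{j,I}(\mu,2\theta)\ge1$. By \eqref{eq:scale}, condition \eqref{eq:cond} then holds for every jump at $\mu$ of size at least
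\[
8|\theta|\sqrt{C_0V^4q^{-3}\log(8pn^4/\alpha)}.
\]
Thus, for fixed $V$ and $q$, the binascan is within a factor of order $\sqrt{\log(np/\alpha)}$ of the best method on each design. Theorems~\ref{thm:main} and~\ref{thm:converse} are proved in Appendix~\ref{app:main}.

\subsection{Testing convex hypotheses}
Theorem~\ref{thm:main} follows from a result that does not involve step functions. Let $\pi_k^\star$ be the probability on $R_k$ proportional to $e^{f^\star}$, and set
\[
\cI=\sum_{k=1}^D\ \min_{g^0\in F_0,\ g^1\in F_1}\Var_{\pi_k^\star}(g^1-g^0).
\]
Each term is the partial likelihood information of one failure in the least favorable direction.

\begin{theorem}\label{thm:test}
Condition on $X_1,\dots,X_n$. Let $\cD$ be any family of $N$ vectors of oscillation at most $1$. Let $F_0,F_1$ be nonempty compact convex subsets of $V\conv\cD$, and let $A\ge\max(1,\log N)$. The statistic $S$ of Section~\ref{sec:proc} satisfies
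\begin{align*}
\P(S>z_A)&\le e^{-A}&&\text{if }f^\star\in F_0,\\
\P(S\le z_A,\ \cI\ge33z_A)&\le2e^{-A}&&\text{if }f^\star\in F_1.
\end{align*}
\end{theorem}

The proof, in Appendix~\ref{app:test}, never requires $f_k$ to be close to $f^\star$. The first term of $\xi_k$ is a score at $f_k$, and the second cancels the error $f^\star-f_k$ to first order. The remainder is at most the conditional mean of $\gamma_k(f^\star-f_k)$, and the sum of these terms is the regret of the update. The theorem also applies to convex hypotheses in the linear Cox model with bounded features and $\ell_1$-bounded coefficients.

\section{Application to correlated features}\label{sec:corr}

From now on, except in sums over the sample, $X_j$ denotes the $j$th coordinate of $X$.

\subsection{Pairwise smooth designs}
Other features cannot imitate a jump in $X_j$ if their conditional laws vary smoothly with $X_j$. This is the principle of regression discontinuity designs \citep{hahn}. Because the model is additive, it is enough to look at pairs.

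\begin{proposition}\label{prop:smooth}
Let $X_j$ have a density bounded below by $p_0>0$ on $I=(\mu-h,\mu+h)$, and let $m\ge1$ be an integer. Suppose that, for all $j'\ne j$ and $t\in\R$, the function $x\mapsto\P(X_{j'}>t|X_j=x)$ is within $|\theta|/(16Vm)$ of a polynomial of degree at most $2m$, uniformly on $I$. Then
\[
d_{j,I}^2(\mu,\theta)\ge\frac{p_0h\theta^2}{256\,m}.
\]
\end{proposition}

For pairwise independent features we can take $m=1$, so $n\theta^2h\gtrsim\log(np)$ suffices for detection. If the conditional probabilities have uniformly bounded $\beta$th derivatives, we can take $m=\beta$ and $h$ a small multiple of $|\theta|^{1/\beta}$. A cut-point isolated at that distance is then detected once $n|\theta|^{2+1/\beta}\gtrsim\log(np)$.

\subsection{The minimax boundary for Gaussian pairs}
Let $0<\rho<1$. We call a design \emph{$\rho$-Gaussian} if each pair of distinct features is standard bivariate normal with correlation in $[-\rho,\rho]$. The covariance matrix may have rank much smaller than $p$. Since the binascan uses ranks, the upper bound below also holds after unknown increasing transformations of the features, with distances measured on the Gaussian scale.

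For $0<|\theta|\le V$, let $L=3+\log(V/|\theta|)$ and define the \emph{effective width}
\[
w(\theta,h)=\frac{h}{1+L/\log(L/h)}\quad\text{for }0<h\le1,\qquad w(\theta,\infty)=\frac1{\sqrt L}.
\]
The case $h=\infty$ corresponds to the window $\R$. There the feature has a single cut-point, and we only ask that the feature be selected.

\begin{theorem}\label{thm:gauss}
Let $h\in(0,1]\cup\{\infty\}$.

(i) There is $C=C(\rho,V,q,\bar\mu)$ such that, for every $\rho$-Gaussian design, a cut-point $\mu\in[-\bar\mu,\bar\mu]$ with jump $\theta$ and window $(\mu-h,\mu+h)$ satisfies \eqref{eq:cond} whenever
\[
n\theta^2w(\theta,h)\ge C\log(np/\alpha).
\]

(ii) For each $\gamma>0$ there are $c>0$ and $n_0$, depending only on $(\rho,V,\gamma)$, with the following property. Let $n\ge n_0$, $p\ge n^\gamma$, $0<\theta\le V/2$ and
\[
n\theta^2w(\theta,h)\le c\log p.
\]
Then there is an uncensored $\rho$-Gaussian design on which every $\alpha$-valid procedure fails: for $\lambda_0^\star=1$ and some $f^\star\in\sB(V)$, a cut-point at $0$ with jump $\theta$ and window $(-h,h)$ is detected in that window with probability at most $\alpha+1/4$.
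\end{theorem}

The proofs for this section are in Appendices~\ref{app:upper} and~\ref{app:lower}. The models in (ii) satisfy Assumption~\ref{ass} with $q$ depending only on $V$. Hence, for fixed small $\alpha$ and $p\ge n^\gamma$, the two bounds match up to constants. Table~\ref{tab} solves them for $\theta$. For comparison, $\theta^2\gtrsim(\log n)/n$ suffices in both rows when the features are independent.

\begin{table}[h]
\centering
\caption{Smallest detectable squared jump over $\rho$-Gaussian designs, for $p\asymp n^\gamma$.\label{tab}}
\smallskip
\begin{tabular}{lc}
\toprule
Task & Order of $\theta^2$\\
\midrule
Select the feature ($h=\infty$) & $(\log n)^{3/2}/n$\\
Locate the cut-point (fixed $h\le1$) & $(\log n)^2/(n\log\log n)$\\
\bottomrule
\end{tabular}
\end{table}

When the jumps are bounded below, $w(\theta,h)$ is of order $h$. Theorem~\ref{thm:main}(iii) then applies with $h\asymp\log(np/\alpha)/n$. So if $\log p=o(n)$ and the cut-points are well separated and lie in a fixed interval, all the $K_j^\star$ are recovered and all cut-points are located at this rate. This holds whatever the spectrum of the covariance matrix.

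\section{Conclusion}\label{sec:concl}

The detectability of a cut-point in the high-dimensional Cox model is governed by the distance \eqref{eq:d}, and one procedure attains this limit on all designs, up to a logarithmic factor. For Gaussian pairs, collinearity that makes linear effects unidentifiable costs only a logarithmic factor for cut-points, and we have determined that factor.

These results have limits. The bound $V$ must be supplied, and the constant in \eqref{eq:cond} grows with $V$ and with the range of the hazard ratios. The lower bound of Theorem~\ref{thm:gauss} uses models with many small jumps, so it does not settle the sharp rate when all jumps are known to be large and well separated. Finally, the numerical constants are conservative and the full scan is expensive. We have not tuned the procedure or tested it on data.

\appendix

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

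\subsection{Preliminary results}
Let $\E_k$ be the conditional expectation given the features, the censoring times, the pairs $(t_l,i_l)$ for $l<k$, and $t_k$. We set $t_k=\infty$ for $D<k\le n$. Given this information and $t_k<\infty$, the index $i_k$ has law $\pi_k^\star$. This is the identity behind the partial likelihood \citep{cox75}. The objects $R_k$, $f_k$, $g_k^0$, $g_k^1$, $u_k$ and $\nu_k$ are determined by the same information.

For $k>D$ and for skipped steps, we set $U_k=\xi_k=0$ and $\gamma_k=0$. Let $Q=\sum_kU_k^2$. Elements of $V\conv\cD$ have oscillation at most $V$, and $\pi_k(u_k)=0$. Therefore
\begin{equation}\label{eq:bounds}
\norm{u_k}_\infty\le2V,\qquad|\xi_k|\le(1+V)|U_k|,\qquad|\gamma_k(f^\star-f_k)|\le2V|U_k|.
\end{equation}

\subsection{Lemmas}
The first lemma bounds the nonlinear remainder by the gain of the update.

\begin{lemma}\label{lem:step}
If $f^\star\in F_0$, then $\zeta_k=\xi_k+U_k^2/4-2V\gamma_k(f^\star-f_k)$ satisfies $\E_k\zeta_k\le0$.
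\end{lemma}

The second is the standard regret bound for exponential weights \citep{cbl}.

\begin{lemma}\label{lem:regret}
For every $f\in V\conv\cD$, we have $\sum_k\gamma_k(f-f_k)\le V(\eta^{-1}\log N+\eta Q/2)$.
\end{lemma}

\subsection{Proof of the theorem}
Let $f^\star\in F_0$ and $\kappa=1/(800V^4)$. By \eqref{eq:bounds}, $|\zeta_k|\le7V^2|U_k|$ and $\kappa|\zeta_k|\le1/2$. By Lemma~\ref{lem:step}, the positive variable $\prod_k(1+\kappa\zeta_k)$ has mean at most $1$. It is therefore at most $e^A$ with probability at least $1-e^{-A}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, on this event
\[
\sum_k\zeta_k\le A/\kappa+49\kappa V^4Q\le800V^4A+Q/16.
\]
Lemma~\ref{lem:regret} gives $2V\sum_k\gamma_k(f^\star-f_k)\le32V^4A+Q/16$. Adding the two bounds, we get
\begin{equation}\label{eq:null}
S\le z_A-Q/8,
\end{equation}
which proves the first claim.

Now let $f^\star\in F_1$. Exchanging the roles of $F_0$ and $F_1$ changes the signs of $u_k$ and $\xi_k$, and leaves $\nu_k$, $\gamma_k$ and $\omega_k$ unchanged. So \eqref{eq:null} gives $S\ge Q/8-z_A$ with probability at least $1-e^{-A}$.

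To bound $Q$, set $x_k=U_k^2/(4V^2)\in[0,1]$. From $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\sum_k(\E_kx_k/2-x_k)$ has mean at most $1$. Also $\E_kU_k^2=\pi_k^\star(u_k^2)\ge\Var_{\pi_k^\star}(g_k^1-g_k^0)$. Hence $Q\ge\cI/2-4V^2A$ with probability at least $1-e^{-A}$. On these two events, $\cI\ge33z_A$ implies $Q>16z_A$, and so $S>z_A$. \eop

\subsection{Proofs of the lemmas}

\paragraph{Proof of Lemma~\ref{lem:step}.}
We drop the index $k$ and assume that the step is not skipped. Define
\[
\sigma=\sgn(u),\qquad \cL(g)=\nu(\sigma g)=\frac{\pi(ug)}{\pi(|u|)},\qquad B=\pi^\star(|u|),\qquad\nu^\star=\frac{\pi^\star|u|}{B}.
\]
Since $\pi(u)=0$, the functional $\cL$ vanishes on constants. The probabilities $\nu$ and $\nu^\star$ have the same support. On it, $y=\log(\nu^\star/\nu)$ equals $f^\star-f$ plus a constant. Set $J=\nu^\star(y)-\nu(y)$, and note that $\nu^\star(y)\ge0\ge\nu(y)$ by Jensen's inequality. Then
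\begin{equation}\label{eq:gain}
\E\,\gamma(f^\star-f)=BJ.
\end{equation}

Next, $\E\xi=B\{\nu^\star(\sigma)+\cL(f-\bar g)\}$. Writing $e^y=1+y+\psi(y)$, we obtain
\[
\nu^\star(\sigma)=\nu(\sigma e^y)=\cL(f^\star-f)+\nu\big(\sigma\psi(y)\big).
\]
The last term is at most $\nu(\psi(y))=-\nu(y)\le J$. Thus $\E\xi\le B\{\cL(f^\star-\bar g)+J\}$. Since $g^0$ minimizes $\Var_\pi(g^1-\cdot)$ on the convex set $F_0$, which contains $f^\star$, we have $\cL(f^\star-g^0)\le0$. Moreover $\cL(g^0-\bar g)=-\cL(u)/2=-\nu(|u|)/2$. Hence
\begin{equation}\label{eq:drift}
\E\xi\le B\{-\nu(|u|)/2+J\}.
\end{equation}

Finally, the Cauchy--Schwarz inequality applied to $\int_{x'}^xt^{-1/2}\dd t$ gives $4(\sqrt x-\sqrt{x'})^2\le(x-x')\log(x/x')$. Therefore, coordinatewise,
\[
\nu^\star\le2\nu+2\big(\sqrt{\nu^\star}-\sqrt\nu\big)^2\le2\nu+(\nu^\star-\nu)y/2.
\]
Since $|u|\le2V$, it follows that
\begin{equation}\label{eq:second}
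\E U^2=B\nu^\star(|u|)\le B\{2\nu(|u|)+VJ\}.
\end{equation}
Combining \eqref{eq:gain}, \eqref{eq:drift} and \eqref{eq:second} gives $\E\zeta\le BJ(1+V/4-2V)\le0$. \eop

\paragraph{Proof of Lemma~\ref{lem:regret}.}
We have $|\gamma_k(\phi)|\le|U_k|$ on $\cD$. For each $\phi\in\cD$, telescoping the normalizing constants and applying Hoeffding's lemma gives
\[
\eta\sum_k\gamma_k(\phi)-\log N\le\sum_k\log\sum_{\phi'\in\cD}\omega_k(\phi')e^{\eta\gamma_k(\phi')}\le\frac\eta V\sum_k\gamma_k(f_k)+\frac{\eta^2Q}2.
\]
We average over $\phi$ with the weights that represent $f/V$, and multiply by $V/\eta$. \eop

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:converse}}\label{app:main}

Here $A=\log(8pn^4/\alpha)$. We first show that the distance \eqref{eq:d} is preserved on the patients who are still at risk at time $\tau$.

\begin{lemma}\label{lem:sample}
Let Assumption~\ref{ass} hold, let $|\theta|\le V$, and set $d=d_{j,I}(\mu,\theta/4)$. Suppose that $nd^2\ge C_0V^2A/q$ with $C_0$ a large universal constant. Then, with probability at least $1-5pne^{-A}$,
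\[
\frac1n\sum_{i:Z_i\ge\tau}\Big(\frac\theta4s_{j,\mu}(X_i)-g(X_i)-c\Big)^2\ge\frac{qd^2}8\qquad\text{for all }g\in\sB_{j,I}(V),\ |c|\le2V.
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:sample}.}
The centered versions of the functions $\theta s_{j,\mu}/4-g$, for $g\in\sB_{j,I}(V)$, form a convex set and are bounded by $2V$. Let $v$ be the element of least norm in the closure of this set in $L^2$. Then $\E v(X)=0$, $\E v(X)^2=d^2$ and $|v|\le2V$. By the projection theorem, $\E[v(X)G(X)]\ge d^2$ for every $G=\theta s_{j,\mu}/4-g-c$ as in the statement. Set
\[
W=\frac{v(X)\ind(Z\ge\tau)}{\P(Z\ge\tau|X)}.
\]
Then $|W|\le2V/q$, $\E W^2\le d^2/q$ and $\E[WG(X)]\ge d^2$.

Let $\E_n$ denote the sample mean. For a variable $Y\in[0,M]$, Bernstein's inequality gives
\[
|\E_nY-\E Y|\le\sqrt{2A\,\E Y^2/n}+MA/n
\]
with probability at least $1-2e^{-A}$. We apply it to $W^2$ and to the variables $W^\pm s_{j',t}(X)$. Here $W^\pm$ are the positive and negative parts of $W$, $j'$ is any feature, and $t$ is either $-\infty$ or a quantile of $X_{j'}$ of order $l/n$, $1\le l<n$. There are $2pn+1$ variables, so all the bounds hold with the stated probability.

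Between consecutive values of $t$, and beyond the last one, $W^\pm s_{j',t}$ is monotone in $t$ and its mean changes by at most $2V/(qn)$. For large $C_0$ we therefore have $\E_nW^2\le2d^2/q$ and
\[
\sup_{j',\,t\ge-\infty}\big|(\E_n-\E)[Ws_{j',t}]\big|\le3d\sqrt{\frac A{qn}}+\frac{8VA}{qn}\le\frac{d^2}{8V}.
\]
Each $G$ is a combination of functions $s_{j',t}$, $t\ge-\infty$, whose coefficients have absolute sum at most $4V$. Hence $\E_n[WG]\ge d^2/2$. Since $W$ vanishes when $Z<\tau$, the Cauchy--Schwarz inequality gives $d^4/4\le(2d^2/q)\,\E_n[\ind(Z\ge\tau)G^2]$. \eop

\paragraph{Proof of Theorem~\ref{thm:main}.}
(i) If $[X_{(a),j},X_{(b),j})$ contains no cut-point of feature $j$, then $f^\star\in F_0$. Given the features, the set of such candidates is fixed. By Theorem~\ref{thm:test}, one of them is rejected with probability at most $2pn^4e^{-A}=\alpha/4$.

(ii) Call a cut-point \emph{strong} if it satisfies \eqref{eq:cond}. Since $d_{j,I}(\mu,\theta/4)\le|\theta|$, its jump is at least $V/\sqrt n$ in absolute value. So there are at most $\sqrt n$ strong cut-points. We may assume that there is one, and then $nq\ge8A$ for large $C_0$. We exclude four events:
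\begin{itemize}
\item some reported pair is incorrect, which has probability at most $\alpha/4$;
\item some candidate with $f^\star\in F_1$ and $\cI\ge33z_A$ is not rejected, which has probability at most $\alpha/2$ by Theorem~\ref{thm:test};
\item the conclusion of Lemma~\ref{lem:sample} fails for a strong cut-point, which has probability at most $5pn^{3/2}e^{-A}\le\alpha/8$;
\item fewer than $nq/2$ failures are observed in $[0,\tau]$, which has probability at most $e^{-nq/8}\le\alpha/8$ by the Chernoff bound.
\end{itemize}

Take a strong cut-point, with window $I=(x_-,x_+)$ and $d=d_{j,I}(\mu,\theta/4)$. Almost surely no observation of feature $j$ equals $x_+$. Both $(x_-,\mu]$ and $(\mu,x_+)$ contain observations. Otherwise $s_{j,\mu}$ would agree on the sample with $s_{j,x_-}$ or $s_{j,x_+}$, which is a constant if the endpoint is infinite. The sum in Lemma~\ref{lem:sample} would then vanish for some admissible $(g,c)$.

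Let $a$ and $b$ be the smallest and largest ranks of the observations in $I$, and let $r$ be the largest rank with $X_{(r),j}\le\mu$. Then $a\le r<b$. Choose a level $\delta$ with $1/2\le\delta/\theta\le1$, which is possible since $V/n\le|\theta|\le V$. For this candidate, $f^\star\in F_1$.

Each member of $\cD'$ agrees on the sample with some $\pm s_{j',t}$ with $j'\ne j$ or $t\notin I$. For $\phi_{j,b}$ one takes $t=x_+$. So each element of $F_1-F_0$ agrees on the sample with $ts_{j,\mu}-g$, where $t/\theta\ge1/2$ and $g\in\sB_{j,I}(2V)$. We can write
\[
ts_{j,\mu}-g=\frac{4t}\theta\Big(\frac\theta4s_{j,\mu}-g'\Big),\qquad g'=\frac{\theta g}{4t}\in\sB_{j,I}(V),\qquad\frac{4t}\theta\ge2.
\]
If $t_k\le\tau$, then $\pi_k^\star(i)\ge q/n$ for all $i$ with $Z_i\ge\tau$. We apply Lemma~\ref{lem:sample} with $c$ equal to the $\pi_k^\star$-mean of $\theta s_{j,\mu}/4-g'$. It shows that the $k$th term of $\cI$ is at least $q^2d^2/2$. Hence $\cI\ge nq^3d^2/4\ge33z_A$ for large $C_0$. The candidate is rejected, and its interval is contained in $I$.

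(iii) The intervals that define $\hat\mu_{j,1},\dots,\hat\mu_{j,k}$ are disjoint and correct. So $\widehat K_j\le K_j^\star$ and $\hat\mu_{j,k}>\mu^\star_{j,k}$. Conversely, let $k\le K_j^\star$ and suppose that $\hat\mu_{j,k-1}\le\mu^\star_{j,k}-h$, which is true for $k=1$. The interval reported inside the window of $\mu^\star_{j,k}$ is then eligible. So $\hat\mu_{j,k}$ exists and is at most $\mu^\star_{j,k}+h$. By the spacing condition, the induction continues up to $k=K_j^\star$. \eop

\paragraph{Proof of Theorem~\ref{thm:converse}.}
Let $g\in\sB_{j,I}(V)$ and $G=\theta s_{j,\mu}-g/2$. The score $f^\star-G$ belongs to $\sB_{j,I}(V)$. Under this score and the baseline $\lambda_0^\star e^{\E G(X)}$, a pair $(j,J)$ with $J\subset I$ is reported with probability at most $\alpha$.

In both models, $T$ is obtained by applying the generalized inverse of $t\mapsto\int_0^t\lambda_0^\star$ to a variable that is exponential given $(X,C)$. The logarithms of the two rates differ by $y=G(X)-\E G(X)$. The Hellinger affinity of the two exponential laws is $1/\cosh(y/2)\ge1-y^2/8$. The affinity $a$ of one observation therefore satisfies $1-a\le\Var G(X)/8$. By Le Cam's inequality, the total variation distance between the two samples is at most
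\[
\sqrt{1-a^{2n}}\le\sqrt{2n(1-a)}\le\tfrac14\sqrt n\,\sd\big(2\theta s_{j,\mu}(X)-g(X)\big).
\]
It remains to take the infimum over $g$. \eop

\section{Proofs of Proposition~\ref{prop:smooth} and Theorem~\ref{thm:gauss}(i)}\label{app:upper}

By symmetry we take $\theta>0$.

\paragraph{Proof of Proposition~\ref{prop:smooth}.}
Define an odd function $v$ on $[-1,1]$ by
\[
v(\sin y)=\frac1m\sum_{k=m+1}^{2m}\sin(2ky),\qquad|y|\le\pi/2.
\]
Summing a geometric series gives $|v(x)|\le\min\{1,1/(m|x|)\}$, so $\int_{-1}^1v^2\le4/m$. Also
\[
\int_0^1v=\frac1m\sum_{k=m+1}^{2m}\frac{2k}{4k^2-1}\ge\frac1{4m}.
\]
The function $v$ is orthogonal on $[-1,1]$ to all polynomials of degree at most $2m$. For even monomials this follows from parity. For $x^{2l-1}$ with $l\le m$, substitute $x=\sin y$ and note that $\sin^{2l-1}(y)\cos y$ is a combination of the functions $\sin(2ky)$, $k\le m$.

Let $p_j$ be the density of $X_j$, and set $\Gamma=v((X_j-\mu)/h)\ind(X_j\in I)/p_j(X_j)$. Then
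\[
\E\Gamma=0,\qquad\E\Gamma^2\le\frac{4h}{mp_0},\qquad\E[\Gamma s_{j,\mu}]\ge\frac h{4m},\qquad\E[\Gamma s_{j,t}]=0\ \text{ for }t\notin I.
\]
For $j'\ne j$, conditioning on $X_j$ and subtracting the approximating polynomial gives $|\E[\Gamma s_{j',t}]|\le2h\theta/(16Vm)$. So $\E[\Gamma(\theta s_{j,\mu}-g)]\ge\theta h/(8m)$ for all $g\in\sB_{j,I}(V)$. The Cauchy--Schwarz inequality completes the proof. \eop

\paragraph{Gaussian preliminaries.}
Let $\norm\cdot$ be the $L^2$ norm for the standard Gaussian measure, and let $H_l$ be the orthonormal Hermite polynomials. Let $(Y,Y')$ be standard bivariate normal with correlation $r$. We use three classical facts, the first two from \citet[Chapters 9 and 11]{odonnell} and the third from \citet{plackett}.
\begin{itemize}
\item[(G1)] $\E[H_l(Y')|Y]=r^lH_l(Y)$.
\item[(G2)] A polynomial $P$ of degree at most $m$ has $\norm{P'}\le\sqrt m\norm P$ and $(\E P(Y)^4)^{1/4}\le3^{m/2}\norm P$.
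\item[(G3)] $\frac{\partial}{\partial r}\P(Y>\mu,Y'>\mu)=e^{-\mu^2/(1+r)}/(2\pi\sqrt{1-r^2})$.
\end{itemize}
The next estimate is standard, and we include a proof for completeness.

\begin{lemma}\label{lem:hermite}
Write $\ind(x>\mu)=\sum_lc_lH_l(x)$ and $\chi_m=\sum_{l>m}c_l^2$. For $|\mu|\le\bar\mu$ and $m\ge1$, we have $c/\sqrt m\le\chi_m\le2/\sqrt m$, where $c>0$ depends only on $\bar\mu$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:hermite}.}
By (G1), $\P(Y>\mu,Y'>\mu)=\sum_lr^lc_l^2$. Integrating (G3) gives, for $r\in[0,1]$ and some $c'=c'(\bar\mu)\in(0,1)$,
\[
c'\sqrt{1-r}\le\sum_l(1-r^l)c_l^2\le\sqrt{1-r}.
\]
Taking $r=1-1/(m+1)$ gives $\chi_m\le2/\sqrt{m+1}$ for all $m\ge0$. Taking $r=1-\epsilon/m$ then gives
\[
c'\sqrt{\epsilon/m}\le\chi_m+\frac\epsilon m\sum_{l\le m}lc_l^2\le\chi_m+\frac\epsilon m\sum_{l<m}\chi_l\le\chi_m+\frac{4\epsilon}{\sqrt m}.
\]
We conclude by choosing $\epsilon=(c'/8)^2$. \eop

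\paragraph{Proof of Theorem~\ref{thm:gauss}(i).}
Since $w(\theta/4,h)\ge w(\theta,h)/2$, it is enough to prove that $d_{j,I}^2(\mu,\theta)\ge c\,\theta^2w(\theta,h)$ with $c=c(\rho,\bar\mu)>0$.

\emph{Case $h\le1$.} Let $\Phi$ be the standard normal distribution function and $a=\rho/\sqrt{1-\rho^2}$. The conditional probabilities have the form $\Phi(a'x+b')$ with $|a'|\le a$. Fourier inversion gives $|\Phi^{(2m)}|\le\E|Y|^{2m-1}\le\E Y^{2m}=(2m)!/(2^mm!)$. So the Taylor polynomial of degree $2m-1$ at $\mu$ has error on $I$ at most
\[
\frac{(ah)^{2m}}{2^mm!}\le\Big(\frac{2a^2h^2}m\Big)^m.
\]
Take $m=\lceil C_1L/\log(L/h)\rceil$ with $C_1=\max(2,2e^3a^2)$. Since $\log x\le\sqrt x$, we have $m/h^2\ge m/h\ge C_1\sqrt{L/h}$. Hence
\[
m\log\frac m{2a^2h^2}\ge3m+\frac m2\log\frac Lh\ge\log(16m)+L.
\]
The error is thus at most $\theta/(16Vm)$, and Proposition~\ref{prop:smooth} applies with $p_0=\Phi'(\bar\mu+1)$.

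\emph{Case $h=\infty$.} We use the near-orthogonality of high-degree Hermite components, an argument also used to bound eigenvalues of neural network kernels \citep{panigrahi}. Let $\Gamma=\sum_{l>m}c_lH_l(X_j)$. Then $\E\Gamma=0$ and $\E\Gamma^2=\E[\Gamma s_{j,\mu}]=\chi_m$. By (G1), $|\E[\Gamma s_{j',t}]|\le\rho^m\sqrt{\chi_m}$ for $j'\ne j$. The Cauchy--Schwarz inequality gives
\[
d_{j,\R}(\mu,\theta)\ge\theta\sqrt{\chi_m}-V\rho^m.
\]
Take $m=\lceil C_2L\rceil$ with $C_2=C_2(\rho,\bar\mu)$ large. By Lemma~\ref{lem:hermite} and $V/\theta\le e^L$, the second term is at most half of the first. The claim follows since $\chi_m\ge c/\sqrt m$. \eop

\section{Proof of Theorem~\ref{thm:gauss}(ii)}\label{app:lower}

A \emph{block} consists of a hub $Y_0$ and satellites $Y_i=\rho Y_0+\sqrt{1-\rho^2}\,\varepsilon_i$, $1\le i\le N_0$, where $Y_0,\varepsilon_1,\dots,\varepsilon_{N_0}$ are independent standard normal variables. We show that a small block can cancel most of a jump in its hub.

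\begin{lemma}\label{lem:hide}
Let $0<\beta\le1$, $0<\theta\le V/2$ and $h\in(0,1]\cup\{\infty\}$. There is a block with $0\le N_0\le(V/\theta)^\beta$ and a function $f\in\sB(V)$ of this block with the following properties. The hub has a cut-point at $0$ with jump $\theta$ and window $I=(-h,h)$, and
\[
\Var f\le C\theta^2w(\theta,h),\qquad C=C(\rho,\beta).
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:hide}.}
Write $s(x)=\ind(x>0)$. Set $\ell=\log(L/h)$ if $h\le1$ and $\ell=1$ if $h=\infty$, so that $\ell\ge1$. Let $m=\lfloor c_1L/\ell\rfloor$, where $c_1=c_1(\rho,\beta)\le1$ is chosen at the end.

If $m=0$, then $w(\theta,h)$ is at least a constant times $\min(h,1)$. We take $N_0=0$ and $f=\theta\ind(0<Y_0\le h)$.

Suppose that $m\ge1$. Set $\epsilon^2=h/m$ if $h\le1$ and $\epsilon^2=2/\sqrt m$ if $h=\infty$. In both cases $\epsilon^2\le Cw(\theta,h)$. Call a quantity \emph{moderate} if it is at most $e^{C'm\ell}$, where $C'$ depends only on $\rho$ and not on $c_1$. Since $m\le L$, the quantity $1/\epsilon$ is moderate.

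\smallskip\noindent\emph{Step 1.} We construct a polynomial $P$ of degree at most $m$, with moderate norm, such that $\norm{(s-P)\ind_I}\le\epsilon$. For $h=\infty$, truncate the Hermite series of $s$ and use Lemma~\ref{lem:hermite}.

For $h\le1$, the function $\ind(\cos y>0)$ on $[0,\pi]$ has cosine coefficients $a_0=1/2$ and $a_k=2\sin(k\pi/2)/(\pi k)$. Let $P(x)=\sum_{k\le m}a_kT_k(x/h)$, where $T_k$ are the Chebyshev polynomials. Substituting $x=h\cos y$ gives
\[
\int_I(s-P)^2\dd x\le\frac{\pi h}2\sum_{k>m}a_k^2\le\frac hm.
\]
From $|T_k(x)|\le(1+2|x|)^k$ and $(\E Y_0^{2m})^{1/2m}\le\sqrt{2m}$, we get $\norm P\le(m+1)(4L/h)^m$, which is moderate.

\smallskip\noindent\emph{Step 2.} Write $P=\sum_{l\le m}b_lH_l$ and set $G=\sum_{l\le m}\rho^{-l}b_lH_l$. Then $\norm G$ and $N_0=\lceil\norm G^2/\epsilon^2\rceil$ are moderate. By (G1), given $Y_0$, the variables $G(Y_i)$ are independent with mean $P(Y_0)$. Hence
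\[
\E\Big(P(Y_0)-\frac1{N_0}\sum_{i=1}^{N_0}G(Y_i)\Big)^2\le\epsilon^2.
\]

\smallskip\noindent\emph{Step 3.} We pass to step functions. Let $F$ be $P$ or $G$. By (G2) and the Cauchy--Schwarz inequality,
\[
\norm{F\ind(|x|>y)}\le2\cdot3^{m/2}\norm Fe^{-y^2/8}.
\]
This is at most $\epsilon$ for some $y\ge2$ such that $e^{y^2}$ is moderate. For this $y$, the quantity
\[
\sup_{[-y,y]}|F|+\int_{-y}^y|F'|\le2\int_{-y}^y(|F|+|F'|)\le6e^{y^2/2}(1+\sqrt m)\norm F
\]
is moderate too.

Consider $G\ind_{[-y,y]}$, and the function equal to $s$ on $I$ and to $P\ind_{[-y,y]}$ outside $I$. Both are piecewise polynomial with moderate total variation. Discretizing their nonconstant pieces finely enough, we obtain left-continuous step functions $\bar G$ and $\bar P$ that vanish near $-\infty$, have moderate total variation, and satisfy
\[
\bar P=s\text{ on }I,\qquad\norm{\bar P-P}\le3\epsilon,\qquad\norm{\bar G-G}\le2\epsilon.
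\]
Set $f=\theta\{\bar P(Y_0)-N_0^{-1}\sum_i\bar G(Y_i)\}$. By Step 2, $\E f^2\le36\theta^2\epsilon^2$.

Finally, $N_0$ and $\norm f_{\TV}/\theta$ are at most $e^{C'm\ell}\le e^{C'c_1L}$. Since $V/\theta\ge2$, we have $L\le6\log(V/\theta)$. With $c_1=\min\{1,\beta/(6C')\}$, both quantities are at most $(V/\theta)^\beta$. In particular $f\in\sB(V)$. \eop

\paragraph{Proof of Theorem~\ref{thm:gauss}(ii).}
If $\theta\ge V/n$, apply Lemma~\ref{lem:hide} with $\beta=\min(1,\gamma/3)$, so that $N_0\le p^{1/3}$. If $\theta<V/n$, take $N_0=0$ and $f=\theta\ind(Y_0>0)$. In both cases
\[
n\Var f\le Cc\log p+V^2/n.
\]
Let $X$ consist of $B=\lfloor p/(N_0+1)\rfloor$ independent blocks, completed by independent standard normal features. This design is $\rho$-Gaussian, and $B\ge\sqrt p$ for large $n_0$.

Let $\P_b$ be the law of the uncensored sample when $\lambda_0^\star=1$ and $f^\star$ is $f$ applied to block $b$. Let $\P_0$ be its law when $T$ is independent of $X$ and exponential with rate $e^{\E f}$. Since $|f-\E f|\le V$, the Kullback--Leibler divergence is
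\[
KL(\P_b,\P_0)=n\,\E\,\psi(\E f-f)\le e^Vn\Var f/2.
\]
Let $A_b$ be the event that an interval contained in $(-h,h)$ is reported for the hub of block $b$. The events $E_b=A_b\setminus\bigcup_{b'\ne b}A_{b'}$ are disjoint. Under $\P_b$ the other hubs have no cut-point, so validity gives $\P_b(E_b)\ge\P_b(A_b)-\alpha$. Fano's inequality for disjoint events \citep{gms} states that
\[
\frac1B\sum_{b=1}^B\P_b(E_b)\le\frac{\max_bKL(\P_b,\P_0)+\log2}{\log B}.
\]
The right-hand side is at most $1/4$ for small $c$ and large $n_0$. Hence $\P_b(A_b)\le\alpha+1/4$ for some $b$. \eop

\end{document}
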